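\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\Oc}{\mathcal O}
\newcommand{\U}{\mathcal U}
\newcommand{\W}{\mathcal W}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{example}[thm]{Example}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\title{Distance Rationalizability and Proportionality for\\ Efficient Generalizations of Approval Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
A voting rule is distance rationalizable if it elects the outcome of the nearest consensus election. We determine how much proportional representation this justification allows when $k$ candidates are elected from approval ballots and the distances between individual votes are combined by an $\mathcal L^q$ norm. We consider Pareto efficient rules, arbitrary metrics on ballots, any consensus that is checked one ballot at a time, and sufficiently many candidates in terms of $k$. In this setting we find, up to absolute constants, the smallest share of the voters to which $\ell$ seats can be guaranteed. For fixed $q>1$ the answer is a power law: up to rounding, a party with share $\beta$ can be guaranteed on the order of $\beta^{q/(q-1)}k$ seats and no more. Justified representation becomes possible at $q=(\frac12+o(1))\ln k/\ln\ln k$. Extended justified representation becomes possible at $q=(1+o(1))\ln k/\ln\ln k$, where proportional approval voting achieves it. We also show that an efficient rule is utility maximizing exactly when it is distance rationalizable for some finite $q$, and that $k,p$-approval voting is distance rationalizable for every finite $q>1$.

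\section{Introduction}
In an approval election for a committee, each voter marks the candidates she finds acceptable and $k$ candidates are elected. Approval voting gives the seats to the most approved candidates, so a bare majority can take all of them. Its generalizations count ballots differently. In $k,p$-approval voting, a ballot is divided by its $\mathcal L^p$ norm. In proportional approval voting (PAV) and similar rules of Thiele \cite{Thiele}, a voter counts for less once she has representatives.

Nathan \cite{Nathan} examined three ways of justifying $k,p$-approval voting: by axioms, by utility or likelihood maximization, and by distance to a unanimous election. The first two work for every $p$. When $k>1$, the third works only for approval voting itself. This raises a question about committee rules in general. Can a rule that protects minorities be explained as a search for the nearest consensus?

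We answer this for Pareto efficient rules and the $\mathcal L^q$ votewise distances of Elkind, Faliszewski, and Slinko \cite{EFS15}. The distances in \cite{Nathan} are the case $q=1$. We allow any metric on ballots and any consensus that is checked one ballot at a time, and we do not assume neutrality. When the number of candidates is large enough in terms of $k$, our main results for this class of rules are as follows.
\begin{enumerate}
\item The smallest share of the voters to which $\ell$ seats can be guaranteed is, up to absolute constants,
$$\max\left\{\frac{\ell}{k},\ \frac{(\ell/k)^{1-1/q}}{q^2\ln(4q)}\right\}$$
(Theorems \ref{thm:lower} and \ref{thm:upper}). The lower bound holds even for a party of identical voters.
\item For fixed $q$, one rule is optimal for every $\ell$, up to a factor depending on $q$. It maximizes the sum over the voters of $|b\cap K|^{1/q}$, which is the $\mathcal L^q$ norm of the ballot $b$ restricted to the committee $K$ (Theorem \ref{thm:root}).
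\item The exponent needed for justified representation is asymptotic to $\ln k/(2\ln\ln k)$. For proportional or extended justified representation it is asymptotically twice as large, and PAV attains it (Theorem \ref{thm:threshold}).
\end{enumerate}
We also show that, for efficient rules, utility maximization is equivalent to distance rationalizability with some finite $q$ (Theorem \ref{thm:um}). The size of $q$ is therefore what separates these two justifications. For $k,p$-approval voting every $q>1$ suffices (Corollary \ref{cor:kp}), so the obstruction in \cite{Nathan} is special to $q=1$. The obstruction to proportionality persists at every fixed $q$.

Section 2 sets up the definitions. Section 3 reviews earlier work and compares distances with utilities. Section 4 proves the limits on representation, Section 5 gives rules that meet them, and Section 6 concludes.

\section{Definitions and Notation}
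We mostly keep the notation of \cite{Nathan}.
\begin{itemize}
\item There are $n$ candidates, and the committee size satisfies $2\le k<n$.
\item $\Oc$ is the set of \textbf{committees}, i.e., sets of $k$ candidates. $\I$ is the set of \textbf{ballots}, i.e., non-empty sets of candidates.
\item A \textbf{profile} is a non-zero function $\pi:\I\to\mathbb Z_{\ge0}$. The profile consisting of the single ballot $b$ is $\pi^b$.
\item $\W_k(b)$ is the set of committees $K$ maximizing $|b\cap K|$, i.e., those with $K\subseteq b$ or $b\subseteq K$.
\item For a metric $d$ and a set $S$, we write $d(b,S)=\min_{u\in S}d(b,u)$.
\item Constants implied by $O(\cdot)$ are absolute.
\end{itemize}

\begin{definition}
A \textbf{voting rule} $\F$ assigns a non-empty set of winning committees to each profile. We say that $\F$ is:
\begin{itemize}
\item \textbf{$k$-faithful} if $\F(\pi^b)=\W_k(b)$ for all $b$;
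\item \textbf{efficient} if no winner is dominated, where $L$ \textbf{dominates} $K$ if $|b\cap L|\ge|b\cap K|$ for every ballot cast, with at least one strict inequality; and
\item \textbf{utility maximizing} (UM) if $\F(\pi)=\argmax_{K}\sum_b\pi(b)U(b,K)$ for some $U:\I\times\Oc\to\mathbb R$ and all $\pi$.
\end{itemize}
\end{definition}

\begin{example}
The utility $|b\cap K|/|b|^{1/p}$, with $p\in[1,\infty]$, gives \textbf{$k,p$-approval voting}. Positive weights $w_1,\dots,w_k$ give the \textbf{Thiele rule} with utility $w_1+\dots+w_{|b\cap K|}$. Approval voting has $w_i=1$ and \textbf{PAV} has $w_i=1/i$. We call the Thiele rule with utility $|b\cap K|^{1/q}$ the \textbf{$q$-root rule}. All of these rules are efficient.
\end{example}

\begin{definition}
A \textbf{ballotwise consensus} $\mathcal S$ assigns a non-empty set $\mathcal S_K\subseteq\I$ to each committee. An election is a consensus for $K$ if all of its ballots lie in $\mathcal S_K$. The main example is \textbf{unanimity}, $\U$, where $\U_K=\{b:K\subseteq b\}$.
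\end{definition}

Given a metric $d$ on $\I$, the distance between elections $\langle b_1,\dots,b_m\rangle$ and $\langle b'_1,\dots,b'_m\rangle$ is $(\sum_i d(b_i,b'_i)^q)^{1/q}$. The nearest consensus for $K$ is found by moving each ballot separately, which leads to the next definition.

\begin{definition}
For $1\le q<\infty$, a rule is \textbf{$q$-distance rationalizable} ($q$-DR) with respect to $\mathcal S$ if there is a metric $d$ on $\I$ such that, for all profiles,
$$\F(\pi)=\argmin_{K\in\Oc}\sum_{b\in\I}\pi(b)\,d(b,\mathcal S_K)^q.$$
When no consensus is named, we mean that this holds for some ballotwise consensus.
\end{definition}

\begin{remark}
The metric may depend on $n$, $k$, and $q$, but not on the number of voters. A $q$-DR rule is also $q'$-DR for every $q'>q$, because $d^{q/q'}$ is again a metric.
\end{remark}

We measure representation by the size of the groups that a rule can overlook.

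\begin{definition}
A group of voters is \textbf{$\ell$-cohesive} if its ballots have at least $\ell$ candidates in common. A committee \textbf{denies it $\ell$ seats} if each voter in the group approves fewer than $\ell$ committee members. The \textbf{quota} $\beta_\ell(\F)$ is the supremum, over all profiles, of the share of the voters in an $\ell$-cohesive group that some winner denies $\ell$ seats.

A \textbf{party} is a group whose members all cast the same ballot of size $k$. The \textbf{party quota} $\beta^*_\ell(\F)$ is the same supremum restricted to parties, and to profiles in which every ballot has size $k$.
\end{definition}

Clearly $\beta^*_\ell\le\beta_\ell$. Our main lower bound is for $\beta_\ell^*$ and our upper bounds are for $\beta_\ell$.

A rule satisfies \textbf{extended justified representation} (EJR) if no winner denies $\ell$ seats to an $\ell$-cohesive group of share at least $\ell/k$, for any $\ell$. \textbf{Justified representation} (JR) is the case $\ell=1$ \cite{Aziz}. \textbf{Proportional justified representation} (PJR) lies between the two: each winner must contain at least $\ell$ candidates from the union of the ballots of each such group \cite{PJR}. Thus JR implies $\beta_1^*\le1/k$, and PJR implies $\beta^*_\ell\le\ell/k$ for all $\ell$.

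\section{Distance Rationalizability and Utility Maximization}

\subsection{Prior Results}
If the distance between elections is unrestricted, almost every rule can be rationalized \cite{LN}. Votewise distances were introduced to avoid this; see \cite{EFS15,HW}. For committees, the closest earlier result is the following. Its positive half extends a single-winner result of \cite{EFS09}.

\begin{thm}[\cite{Nathan}]\label{thm:nathan}
For $k\ge2$, $k,p$-approval voting is $1$-DR with respect to $\U$ if and only if $p=\infty$. For $p=\infty$ one can take $d(b,b')=|b\triangle b'|$.
\end{thm}

Raising the exponent to give more weight to distant voters is a known idea. Sivarajan \cite{Siv} does this for committees with the Hamming distance. Lederer, Peters, and W\k{a}s \cite{LPW} prove proportionality guarantees for the squared Kemeny rule on rankings, and Lederer \cite{Led} shows that it fails an analogue of JR. These papers fix the metric, whereas we optimize over it.

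On the side of proportionality, PAV satisfies EJR \cite{Aziz}, and Skowron \cite{Sko} quantifies the guarantees of other Thiele rules, including those with power weights. Papasotiropoulos and Schierreich \cite{PS} study the obstacles to combining proportionality with consistency. Those results do not concern distance rationalizability.

\subsection{Preliminaries}
The first lemma says that, for an efficient rule, a voter's cost depends only on her ballot and her number of representatives.

\begin{lemma}\label{lem:structure}
Suppose $\F(\pi)=\argmin_K\sum_b\pi(b)\gamma(b,K)$ is efficient. Then each ballot $b$ has a strictly decreasing function $g_b$ with $\gamma(b,K)=g_b(|b\cap K|)$ for all $K$. In particular, $\F$ is $k$-faithful.
\end{lemma}

\begin{proof}
By linearity, $\F(N\pi+\pi')\subseteq\F(\pi)$ for all large $N$. Fix committees with $|K\cap L|=k-1$, let $L\setminus K=\{y\}$, and put $D(\pi)=\sum_b\pi(b)(\gamma(b,K)-\gamma(b,L))$. Call a profile balanced if $|b\cap K|=|b\cap L|$ for each of its ballots.

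We claim that $D(\pi)=0$ if $\pi$ is balanced and $\F(\pi)\subseteq\{K,L\}$. In $N\pi+\pi^{\{y\}}$, the committee $L$ dominates $K$, so it is the only winner for large $N$. Hence $ND(\pi)+D(\pi^{\{y\}})>0$ for large $N$, and $D(\pi)\ge0$. Exchanging $K$ and $L$ proves the claim.

The profile $\pi_0=\pi^{K\cap L}+\pi^{K\cup L}$ is balanced, and in it $K$ dominates every committee other than $K$ and $L$. So $D(\pi_0)=0$, and $\F(N\pi_0+\pi^b)\subseteq\{K,L\}$ for any $b$ and large $N$. If $|b\cap K|=|b\cap L|$, the claim gives $\gamma(b,K)=\gamma(b,L)$. If $|b\cap K|<|b\cap L|$, efficiency gives $\gamma(b,K)>\gamma(b,L)$.

Two committees that meet $b$ equally often are joined by single exchanges that preserve the size of the intersection. Any two consecutive possible sizes occur at committees differing by one exchange. The lemma follows.
\end{proof}

The second lemma builds metrics, using the idea of the Fr\'echet--Kuratowski embedding.

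\begin{lemma}\label{lem:metric}
Let $f:\I\times\Oc\to\mathbb R_{\ge0}$ vanish exactly when $K\subseteq b$. There is a metric with $d(b,\U_K)=f(b,K)$ for all $b,K$ if and only if, whenever $K\not\subseteq b$, some ballot $u\supseteq K$ satisfies
\begin{equation}\label{eq:criterion}
|f(b,L)-f(u,L)|\le f(b,K)\quad\text{for all }L\in\Oc.
\end{equation}
\end{lemma}

\begin{proof}
($\Rightarrow$) Take $u\in\U_K$ nearest to $b$ and use the triangle inequality.

($\Leftarrow$) Let $\varepsilon$ be the least positive value of $f$. For $b\ne b'$, put
$$d(b,b')=\max\Big\{\varepsilon,\ \max_L|f(b,L)-f(b',L)|\Big\}.$$
This is the maximum of a metric and a pseudometric, so it is a metric. If $K\not\subseteq b$, taking $L=K$ shows that $d(b,u)\ge f(b,K)$ for all $u\in\U_K$. Equality holds for the ballot in \eqref{eq:criterion}.
\end{proof}

\subsection{Efficient Rules as UM and DR}

\begin{thm}\label{thm:um}
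An efficient rule is UM if and only if it is $q$-DR with respect to $\U$ for some finite $q$.
\end{thm}

\begin{proof}
($\Leftarrow$) Take $U(b,K)=-d(b,\U_K)^q$.

($\Rightarrow$) Apply Lemma \ref{lem:structure} to $\gamma=-U$. Add a constant to each $g_b$ so that $\gamma\ge0$, with equality exactly when $K\subseteq b$. Rescale so that the least positive value is $1$. For large $q$, all positive values of $f=\gamma^{1/q}$ lie in $[1,2]$.

We check \eqref{eq:criterion} with $u=b\cup K$. If $L\not\subseteq u$, then $f(b,L)$ and $f(u,L)$ are both positive, so they differ by at most $1\le f(b,K)$. If $L\subseteq u$, then $f(u,L)=0$ and $|b\cap L|\ge|b\cap K|$, so $f(b,L)\le f(b,K)$.
\end{proof}

To control the exponent we use a more precise condition. A function $\varphi$ on $\{0,\dots,k\}$ is \textbf{subadditive} if $\varphi(m+j)\le\varphi(m)+\varphi(j)$ whenever $m+j\le k$.

\begin{lemma}\label{lem:subadd}
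Let $q>1$ and let $\F$ be UM for $U(b,K)=s_{|b|}(|b\cap K|)$, where each $s_y$ is strictly increasing on $\{0,\dots,k\}$. If
$$\varphi_y(j)=\big(s_y(k)-s_y(k-j)\big)^{1/q}$$
is subadditive for every $y\ge k$, then $\F$ is $q$-DR with respect to $\U$.
\end{lemma}

\begin{proof}
For a large constant $\Lambda$, put
$$f(b,K)=\begin{cases}\varphi_{|b|}(|K\setminus b|)&|b|\ge k,\\ (\Lambda-U(b,K))^{1/q}&|b|<k.\end{cases}$$
Then $\F$ minimizes the total of $f^q$, and it remains to check \eqref{eq:criterion}.

If $|b|\ge k$, let $j=|K\setminus b|$ and form $u$ from $b$ by replacing $j$ members of $b\setminus K$ with $K\setminus b$. Then $|u|=|b|$, and $|L\setminus b|$ and $|L\setminus u|$ differ by at most $j$. Since $\varphi_{|b|}$ is increasing and subadditive, \eqref{eq:criterion} holds.

If $|b|<k$, take $u=K$. As $\Lambda\to\infty$, the values $f(b,L)$ tend to infinity, while their differences tend to zero because $q>1$. For $L=K$, \eqref{eq:criterion} is an equality. For $L\ne K$ and large $\Lambda$, its left side is at most $f(b,L)-\varphi_k(1)\le f(b,K)$.
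\end{proof}

For $k,p$-approval voting, $\varphi_y(j)$ is a multiple of $j^{1/q}$. This gives a contrast with Theorem \ref{thm:nathan}.

\begin{corollary}\label{cor:kp}
For every $p\in[1,\infty]$ and $1<q<\infty$, $k,p$-approval voting is $q$-DR with respect to $\U$.
\end{corollary}

\section{Limits on Representation}

\subsection{Representation When $q=1$}
In the setting of \cite{Nathan}, no faithful rule protects any minority.

\begin{thm}
If $\F$ is $k$-faithful and $1$-DR with respect to $\U$, then $\beta_1(\F)\ge1/2$. Approval voting attains equality.
\end{thm}

\begin{proof}
Write $f(b,K)=d(b,\U_K)$ and $e_x(L)=f(\{x\},L)-\min_Mf(\{x\},M)$. By faithfulness, $e_x(L)=0$ exactly when $x\in L$.

Let $x\in K$ and let $u\in\U_K$ be nearest to $\{x\}$. Every committee $L\subseteq u$ has $f(\{x\},L)\le d(\{x\},u)=f(\{x\},K)$, so it contains $x$. This forces $u=K$. The triangle inequality then gives $e_x(L)\le f(K,L)$ for all $L$.

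Now choose $K$ and $y\notin K$ with $e_y(K)$ as small as possible, and consider $(N+1)\pi^K+N\pi^{\{y\}}$. If $L\ne K$ and $x\in K\setminus L$, the cost of $L$ exceeds that of $K$ by at least $(N+1)e_x(L)-Ne_y(K)>0$. So a share $N/(2N+1)$ is denied a seat, for every $N$.

Under approval voting, an unrepresented cohesive majority would have a candidate with more approvals than every committee member, which is impossible.
\end{proof}

\subsection{Representation for General $q$}
From now on, for $1\le\ell\le k$, we write
$$Q=q\ln(4q),\qquad \theta=(4q)^{-q}=e^{-Q},\qquad \rho(k,\ell,q)=\max\left\{\frac\ell k,\ \frac{(\ell/k)^{1-1/q}}{qQ}\right\}.$$

\begin{thm}\label{thm:lower}
For each $k$ there is a number $n_0(k)$, independent of $q$, with the following property. If $n\ge n_0(k)$ and $\F$ is efficient and $q$-DR with respect to any ballotwise consensus, then
$$\beta^*_\ell(\F)\ge\rho(k,\ell,q)/56\quad\text{for all }1\le\ell\le k.$$
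\end{thm}

The proof needs three lemmas. The first says that a voter who cares little about her last seats cannot care much about her first seats. The second finds voters who resist giving up seats. The third sets these voters against a party.

For the rest of this section, $\F$ is efficient and $q$-DR, and $f(b,K)=d(b,\mathcal S_K)$. By Lemma \ref{lem:structure}, $f(b,K)^q=g_b(|b\cap K|)$ with $g_b$ strictly decreasing. When $|b|=k$ and $n\ge2k$, we put $\bar g_b=g_b/g_b(0)$.

\begin{lemma}\label{lem:ends}
Let $n\ge3k$, let $B$ be a ballot of size $k$, and let $g=\bar g_B$. Then $g(k)=0$ and
\begin{equation}\label{eq:ends}
1-g(j)\le2q\,g(k-j)^{1/q}\quad\text{for }1\le j\le k.
\end{equation}
\end{lemma}

\begin{proof}
We use two facts. First, $|f(b,M)-f(u,M)|\le d(b,u)$ for all $b,u,M$. Second, if $u\in\mathcal S_L$ then $f(u,L)=0$, so $L\in\W_k(u)$ and $f(u,\cdot)$ vanishes on all of $\W_k(u)$.

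Let $u\in\mathcal S_B$ be nearest to $B$. Every $M\in\W_k(u)$ has $f(B,M)\le d(B,u)=f(B,B)$, so $M=B$. Thus $\W_k(u)=\{B\}$, which forces $u=B$. Hence $g(k)=0$.

Put $\varphi(j)=g_B(k-j)^{1/q}$. We claim that
\begin{equation}\label{eq:triangle}
\varphi(k)\le\varphi(k-j)+2\varphi(j).
\end{equation}
Take a committee $L$ with $|L\setminus B|=j$, and now let $u\in\mathcal S_L$ be nearest to $B$. Then $d(B,u)=\varphi(j)$, and either $u\subseteq L$ or $L\subseteq u$. If $u\setminus B$ contains a committee $M$, then $\varphi(k)=f(B,M)\le\varphi(j)$ and the claim holds.

Otherwise at least $k$ candidates lie outside $B\cup u$. Let $A=B\setminus L$. There is a set $A'$ of $j$ candidates, disjoint from $B$, with $|A'\cap u|=|A\cap u|$. Indeed, if $u\subseteq L$ we choose $A'$ outside $B\cup u$. If $L\subseteq u$, we choose $|A\cap u|$ members from $L\setminus B$ and the rest outside $B\cup u$.

Add the same $k-j$ candidates from outside $B\cup A'$ to $A$ and to $A'$, obtaining committees $M$ and $M'$. They meet $u$ equally often, so $f(u,M)=f(u,M')$. Therefore
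$$\varphi(k)=f(B,M')\le f(B,M)+2d(B,u)=\varphi(k-j)+2\varphi(j).$$

Dividing \eqref{eq:triangle} by $\varphi(k)$ gives $1-g(j)^{1/q}\le2g(k-j)^{1/q}$. Finally, use $1-z^q\le q(1-z)$ with $z=g(j)^{1/q}$.
\end{proof}

Suppose a voter approves a uniformly random set of $i$ members of a committee, and a fixed set of $t$ members is removed. Let $Y_{i,t}$ be the number of representatives she loses. Note that $Y_{i,t}\le t$ and $\mathbb E Y_{i,t}=it/k$.

\begin{lemma}\label{lem:resist}
Let $\theta k\ge1$. Let $g$ be decreasing with $g(0)=1$ and $g(k)=0$, and suppose it satisfies \eqref{eq:ends}. Then there is an $i\in\{1,\dots,k\}$ such that
$$\mathbb E\,g(i-Y_{i,t})-g(i)\ge\frac{\min\{\theta,t/k\}}{5Q}\quad\text{for all }1\le t\le k.$$
\end{lemma}

\begin{proof}
Let $r=\lfloor\theta k\rfloor$, so that $\theta k/2\le r\le k/4$. There are two cases.

Suppose $g(r)\ge1/2$. Put $\lambda=1/(5Q)$ and choose $i\in\{r,\dots,k\}$ minimizing $g(i)+\lambda\ln i$. Comparison with $k$ gives $g(i)\le\lambda\ln(k/r)\le\lambda(Q+\ln2)$. For $r\le x\le i$, minimality gives
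$$g(x)-g(i)\ge\lambda\ln(i/x)\ge\lambda(i-x)/i.$$
For $x<r$, we have $g(x)-g(i)\ge\frac12-\lambda(Q+\ln2)\ge\lambda$, because $Q\ge\ln4$. So $g(x)-g(i)\ge\lambda(i-x)/i$ for all $x\le i$, and the expected increase is at least $\lambda t/k$.

Suppose instead that $g(r)<1/2$. Then \eqref{eq:ends} gives $g(k-r)>\theta$. Choose $i\in\{k-r,\dots,k\}$ minimizing $g(i)+\theta i/(2r)$. Comparison with $k$ gives $g(i)\le\theta/2$. Using minimality for $x\ge k-r$, and $g(x)>\theta$ for $x<k-r$, we get
$$g(x)-g(i)\ge\frac\theta2\min\left\{1,\frac{i-x}{r}\right\}\quad\text{for all }x\le i.$$
Now $\min\{1,Y_{i,t}/r\}\ge Y_{i,t}/\max\{r,t\}$ and $\mathbb EY_{i,t}\ge t/2$. So the expected increase is at least $\frac\theta4\min\{1,t/r\}\ge\frac14\min\{\theta,t/k\}$, which is enough.
\end{proof}

We now fix $n_0(k)$. Ramsey's theorem \cite{Ramsey} says that if the $k$-subsets of a sufficiently large set are colored with a given number of colors, then some subset of a given size has all of its $k$-subsets colored alike. Put $\eta=1/(100k^2)$ and color each ballot $b$ of size $k$ by the vector $(\lfloor\bar g_b(x)/\eta\rfloor)_{x=0}^k$. The number of colors is bounded in terms of $k$ alone. So there is an $n_0(k)\ge101k^4$ such that, when $n\ge n_0(k)$, some set $X$ of $101k^4$ candidates satisfies
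\begin{equation}\label{eq:ramsey}
|\bar g_b(x)-\bar g_{b'}(x)|\le\eta\quad\text{for all $x$ and all $b,b'\subseteq X$ of size $k$}.
\end{equation}
Let $B\subseteq X$ be a ballot of size $k$ with $g_B(0)$ as small as possible, and let $g=\bar g_B$.

\begin{lemma}\label{lem:election}
Let $n\ge n_0(k)$ and $\theta k\ge1$. Let $0\le a<\ell\le k$ be integers, and let $\beta\in(0,1/2)$ satisfy $\beta\ge\beta^*_\ell(\F)$. Then there is a $j\in\{\ell,\dots,k\}$ such that, with $t=j-a$,
\begin{equation}\label{eq:key}
4\beta\,\big(g(a)-g(j)\big)\ \ge\ g(k-t)+\frac{\min\{\theta,t/k\}}{7Q}.
\end{equation}
\end{lemma}

\begin{proof}
Take $i$ from Lemma \ref{lem:resist}. Choose a committee $K\subseteq X$ with $|K\cap B|=a$, and let $Z=X\setminus(K\cup B)$, so that $|Z|\ge100k^4$. Let $\mathbf b$ be the union of a uniformly random $i$-subset of $K$ and an independent uniformly random $(k-i)$-subset of $Z$. Consider the following weighted electorate:
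\begin{itemize}
\item weight $4\beta$ on the ballot $B$;
\item weight $g_B(0)/g_K(0)$ on the ballot $K$; and
\item weight $\mathbb P(\mathbf b=b)\,g_B(0)/g_b(0)$ on each possible value $b$ of $\mathbf b$.
\end{itemize}
By the choice of $B$, the last two parts have total weight at most $2$. So the party voting for $B$ has share at least $4\beta/(4\beta+2)>\beta$. The total cost of a committee $M$, divided by $g_B(0)$, is
$$\Gamma(M)=4\beta\,g(|B\cap M|)+\bar g_K(|K\cap M|)+\mathbb E\,\bar g_{\mathbf b}(|\mathbf b\cap M|).$$

Approximate the weights by rationals and clear denominators. In all sufficiently close approximations the party has share greater than $\beta^*_\ell(\F)$, so every winner contains at least $\ell$ members of $B$. Some committee $W$ wins along an infinite subsequence. It minimizes $\Gamma$, and $j=|W\cap B|\ge\ell$.

Let $t'=|K\setminus W|=|W\setminus K|\ge j-a=t$. The probability that $\mathbf b\cap Z$ meets $W$ is at most $k^2/|Z|\le\eta$. Outside this event, $|\mathbf b\cap W|=i-Y_{i,t'}$. Since $0\le g\le1$, \eqref{eq:ramsey} gives
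\begin{align*}
\Gamma(W)&\ge4\beta\,g(j)+g(k-t')+\mathbb E\,g(i-Y_{i,t'})-3\eta,\\
\Gamma(K)&\le4\beta\,g(a)+g(i)+\eta.
\end{align*}
Combining $\Gamma(W)\le\Gamma(K)$ with Lemma \ref{lem:resist} and $t'\ge t$, we get
$$4\beta\,\big(g(a)-g(j)\big)\ge g(k-t)+\frac{\min\{\theta,t/k\}}{5Q}-4\eta.$$
Since $\theta\ge1/k$ and $Q\le\ln k\le k$, we have $4\eta\le\min\{\theta,t/k\}/(25Q)$. The result follows from $\frac15-\frac1{25}\ge\frac17$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\beta=\beta^*_\ell(\F)$. If $\lfloor k/\ell\rfloor+1$ equally large parties have disjoint ballots, one of them is denied $\ell$ seats. Hence $\beta\ge\ell/(2k)$. If $\ell/k>\theta$, then $(k/\ell)^{1/q}<4q$, so $\rho\le3\ell/k$ and we are done. We are also done if $\beta\ge1/2$, because $\rho\le1$.

Otherwise, apply Lemma \ref{lem:election} with $a=0$, and put $\varepsilon=g(k-j)^{1/q}>0$. By \eqref{eq:ends} and \eqref{eq:key},
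$$8q\beta\varepsilon\ \ge\ \varepsilon^q+\frac{\ell}{7Qk}\ \ge\ \varepsilon\left(\frac{\ell}{7Qk}\right)^{1-1/q}.$$
The last step holds because a sum of two positive numbers is at least any weighted geometric mean of them. Dividing by $8q\varepsilon$ gives $\beta\ge(\ell/k)^{1-1/q}/(56qQ)$.
\end{proof}

\begin{remark}
If the consensus is $\U$ and the metric is invariant under renaming the candidates, then \eqref{eq:ramsey} is automatic and $n\ge101k^4$ suffices.
\end{remark}

\begin{example}
Efficiency cannot simply be dropped from Theorem \ref{thm:lower}. With the discrete metric and $\mathcal S_K=\{b:b\cap K\ne\emptyset\}$, we get the Chamberlin--Courant rule, which minimizes the number of unrepresented voters. It is $1$-DR and satisfies JR \cite{Aziz}.
\end{example}

\subsection{Representation of All Party Sizes at Once}
A rule that is proportional for every $\ell$ simultaneously faces a stronger restriction.

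\begin{thm}\label{thm:all}
Let $n\ge n_0(k)$ and let $\F$ be efficient and $q$-DR. If $\beta^*_\ell(\F)\le\ell/k$ for all $\ell$, then $k^{1/q}=O(Q)$.
\end{thm}

\begin{proof}
Note that $Q^{1/q}$ is bounded for $q\ge1$. If $\theta k\le6272\,Q^2e^q$, taking $q$th roots gives $k^{1/q}=O(q)$, which is enough. So assume the opposite.

Let $a$ be an integer with $1\le a\le112\,Qe^q$. Then $8a/k<\theta/(7Q)$. Apply Lemma \ref{lem:election} with $\ell=2a$ and $\beta=2a/k$, obtaining $j\ge2a$ and $t=j-a\ge j/2\ge a$. The left side of \eqref{eq:key} is at most $8a/k$, so the minimum on the right must be $t/k$. The two terms on the right now give
\begin{equation}\label{eq:step}
g(k-a)\le\frac{8a}{k}\qquad\text{and}\qquad g(a)-g(j)\ge\frac{j/a}{112\,Q}.
\end{equation}
In particular, $j/a\le112\,Q$.

Start at $a=1$ and repeatedly replace $a$ with $j$, stopping as soon as $a\ge e^q$. The final $a$ is at most $112\,Qe^q$, so \eqref{eq:step} applies to it too. Summing the second inequality over the steps, and using $j/a\ge\ln(j/a)$, gives $1-g(a)\ge q/(112\,Q)$. By \eqref{eq:ends} and the first inequality,
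$$\frac{q}{112\,Q}\le2q\left(\frac{8a}{k}\right)^{1/q}\le\frac{2qe\,(896\,Q)^{1/q}}{k^{1/q}}.$$
Rearranging proves the theorem.
\end{proof}

\section{Rules That Meet the Limits}

\subsection{Preliminaries}
All of our constructions are Thiele rules, use the consensus $\U$, and work for every $n>k$. We bound their quotas with the exchange argument used for PAV in \cite{Aziz} and for other weights in \cite{Sko}.

\begin{lemma}\label{lem:swap}
Every Thiele rule satisfies
$$\beta_\ell\le\frac{\max_i iw_i}{(k+1)\min_{i\le\ell}w_i}.$$
\end{lemma}

\begin{proof}
Let $A=\max_iiw_i$ and $w=\min_{i\le\ell}w_i$. Suppose a winner $W$ denies $\ell$ seats to an $\ell$-cohesive group of share $\beta$. The group has a common candidate $x\notin W$. For each voter, sum the changes in utility over the $k$ ways of replacing a member of $W$ with $x$.

A voter with $i$ representatives gets $-iw_i\ge-A$ if she does not approve $x$, and a non-negative amount if she does. A member of the group has $i<\ell$ and gets $(k-i)w_{i+1}\ge(k+1)w-A$. The average over all voters is thus at least $\beta(k+1)w-A$. It cannot be positive, since $W$ wins.
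\end{proof}

For a Thiele rule, put $T(m)=\sum_{i>k-m}w_i$. By Lemma \ref{lem:subadd}, if $q>1$ and $\varphi=T^{1/q}$ is subadditive, then the rule is $q$-DR with respect to $\U$.

\subsection{The Root Rule}

\begin{thm}\label{thm:root}
For $1\le q<\infty$, the $q$-root rule is $q$-DR with respect to $\U$ and satisfies $\beta_\ell<q(\ell/k)^{1-1/q}$ for all $\ell$.
\end{thm}

\begin{proof}
The weights $w_i=i^{1/q}-(i-1)^{1/q}$ satisfy $i^{1/q-1}/q\le w_i\le i^{1/q-1}$, so the quota bound follows from Lemma \ref{lem:swap}. For $q=1$ the rule is approval voting and Theorem \ref{thm:nathan} applies. Let $q>1$.

Here $\varphi(j)$ is a multiple of $\chi(j/k)$, where $\chi(z)=(1-(1-z)^{1/q})^{1/q}$. This is an increasing bijection of $[0,1]$ with inverse $\psi(x)=1-(1-x^q)^q$. So it is enough to prove
\begin{equation}\label{eq:super}
\psi(x+y)\ge\psi(x)+\psi(y)\quad\text{for }x,y\ge0\text{ with }x+y\le1.
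\end{equation}
We have $\psi'=q^2h^{q-1}$, where $h(x)=x-x^{q+1}$ is concave and non-negative.

First take $x+y=1$. The derivative of $\psi(y)+\psi(1-y)$ has the sign of $h(y)-h(1-y)$. This difference vanishes at $0$ and $1/2$, and between them its second derivative is $q(q+1)((1-y)^{q-1}-y^{q-1})\ge0$. So it is non-positive on $[0,1/2]$. Hence $\psi(y)+\psi(1-y)\le1$ there, and by symmetry on all of $[0,1]$.

Now fix $y$. The derivative of $\psi(x+y)-\psi(x)$ in $x$ has the sign of $h(x+y)-h(x)$, which is non-increasing. The minimum over $0\le x\le1-y$ is therefore at an endpoint, where we already know \eqref{eq:super}.
\end{proof}

The case $x+y=1$ is a classical inequality, and we included its proof for completeness. Solving Theorems \ref{thm:lower} and \ref{thm:root} for $\ell$ gives the power law.

\begin{corollary}
Let $q>1$ and $0<\beta<1$. Under the $q$-root rule, a party of share at least $\beta$ always receives at least $\lfloor(\beta/q)^{q/(q-1)}k\rfloor$ seats. If $n\ge n_0(k)$, then every efficient $q$-DR rule has a profile and a winner in which a party of share greater than $\beta$ receives at most $(56qQ\beta)^{q/(q-1)}k$ seats.
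\end{corollary}

For example, with squared distances the best guarantee is of order $\beta^2k$ seats, and the first seat requires a share of order $1/\sqrt k$.

\subsection{Optimal Quotas for General $k$, $\ell$, and $q$}
The root rule does not give the best dependence on $q$ in the bound above. A truncated version of PAV does.

\begin{thm}\label{thm:upper}
For all $1\le\ell\le k$ and $1\le q<\infty$, there is a Thiele rule, depending on $k$, $\ell$, and $q$, that is $q$-DR with respect to $\U$ and has $\beta_\ell=O(\rho(k,\ell,q))$.
\end{thm}

We first record two tests for subadditivity. Suppose all $w_i\ge1/k$, so that $T(m)\ge m/k$. Let $1\le j\le m$ and $m+j\le k$, and put $\Delta=T(m+j)-T(m)$. Then $\varphi(m+j)\le\varphi(m)+\varphi(j)$ follows from either of
\begin{align}
\Delta&\le q\,T(m)^{1-1/q}(j/k)^{1/q},\label{eq:test1}\\
T(k)^{1/q}-T(m)^{1/q}&\le(j/k)^{1/q}.\label{eq:test2}
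\end{align}
The first test uses the tangent to the concave function $z^{1/q}$ at $T(m)$, and the second uses monotonicity.

If also $q\ge2$ and $w_i=1/i$ for $i>k/2$, then \eqref{eq:test1} holds whenever $m\le k/4$. Indeed, $\Delta\le2j/k$ and the right side is at least $qj/k$. In both applications below we may therefore assume $m>k/4$, so that $T(m)\ge1/4$.

\begin{lemma}\label{lem:trunc}
There is an absolute constant $q_0\ge64$ with the following property. Let $q\ge q_0$, $\sigma=q^{-q/2}$, and $1\le\ell\le\sigma k$. Put
$$G=\min\left\{1,\ \tfrac18q^2(\ln q)(\ell/k)^{1/q}\right\},\qquad w_i=\frac1{\max\{i,\sigma k\}}+\frac G\ell\,\mathbf 1_{i\le\ell}.$$
This Thiele rule is $q$-DR with respect to $\U$ and has $\beta_\ell\le2\ell/(Gk)$. If $\ell=G=1$, it satisfies JR.
\end{lemma}

\begin{proof}
We have $iw_i\le2$ for all $i$, and $w_i\ge G/\ell$ for $i\le\ell$, so Lemma \ref{lem:swap} gives the quota. If $\ell=G=1$, then $\max_iiw_i=w_1$, so $\beta_1\le1/(k+1)$ and JR holds. It remains to check subadditivity for $m>k/4$.

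Suppose $j\ge\sigma k$. Since $T(k)\le3+\ln(1/\sigma)=3+\frac q2\ln q$, the left side of \eqref{eq:test2} is $O((\ln q)/q)$. The right side is at least $q^{-1/2}$. So \eqref{eq:test2} holds if $q_0$ is large.

Suppose $j<\sigma k$. We show that each of the two summands of $w_i$ contributes to $\Delta$ at most half of the right side of \eqref{eq:test1}. The first contributes at most
$$\frac{j}{\sigma k}\le\left(\frac j{\sigma k}\right)^{1/q}=\sqrt q\,(j/k)^{1/q}\le\frac q8\,(j/k)^{1/q},$$
which is enough because $T(m)^{1-1/q}\ge1/4$. The second contributes only if $k-m-j<\ell$. In that case $k-m<2\sigma k$, so $T(m)\ge\ln(1/(3\sigma))=\frac q2\ln q-\ln3$. For large $q_0$ this gives $T(m)^{1-1/q}\ge\frac14q\ln q$. The contribution is at most
$$G\min\{1,j/\ell\}\le G(j/\ell)^{1/q}\le\tfrac18q^2(\ln q)(j/k)^{1/q},$$
as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
If $q<q_0$, use the root rule. If $\ell/k>q_0^{-q_0/2}$, use approval voting and the trivial bound $\beta_\ell\le1=O(\ell/k)$. If $q\ge q_0$ and $\ell/k\le q^{-q/2}$, Lemma \ref{lem:trunc} gives $\beta_\ell\le32\rho$.

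In the remaining case, $\ell/k=r^{-r/2}$ for some $r\in[q_0,q)$. Apply Lemma \ref{lem:trunc} with exponent $r$. Then $G=1$, so $\beta_\ell\le2\ell/k$. The rule is $r$-DR and hence $q$-DR.
\end{proof}

\subsection{The Exponents for JR, PJR, and EJR}
Let $q_{\rm JR}$ be the infimum of those $q$ for which some efficient $q$-DR rule satisfies JR. Define $q_{\rm PJR}$ and $q_{\rm EJR}$ in the same way.

\begin{thm}\label{thm:threshold}
As $k\to\infty$, uniformly in $n\ge n_0(k)$,
$$q_{\rm JR}=\frac{\ln k}{2\ln\ln k-\ln\ln\ln k+O(1)},$$
while both $q_{\rm PJR}$ and $q_{\rm EJR}$ are of the form
$$\frac{\ln k}{\ln\ln k+O(1)}.$$
The upper bounds hold with the consensus $\U$. For PJR and EJR they are achieved by PAV.
\end{thm}

\begin{proof}
We begin with JR. By Theorem \ref{thm:lower}, it requires $k^{1/q}\le56q^2\ln(4q)$. Conversely, let $q$ solve $k^{1/q}=\frac18q^2\ln q$. For large $k$ we have $q\ge q_0$ and $k\ge q^{q/2}$, so Lemma \ref{lem:trunc} applies with $\ell=G=1$ and gives JR. Both boundary values of $q$ satisfy
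$$(\ln k)/q=2\ln q+\ln\ln q+O(1).$$
This forces $\ln q=\ln\ln k-\ln\ln\ln k+O(1)$, and substituting gives the first formula.

By Theorem \ref{thm:all}, PJR requires $k^{1/q}=O(q\ln(4q))$. The same calculation gives $q_{\rm PJR}\ge\ln k/(\ln\ln k+O(1))$. We have $q_{\rm PJR}\le q_{\rm EJR}$, and PAV satisfies EJR by Lemma \ref{lem:swap}. So it remains to show that, for large $k$, PAV is $q$-DR when $k^{1/q}=(\ln k)/10$. We check subadditivity for $m>k/4$ in three cases.
\begin{itemize}
\item Suppose $j\ge k^{3/4}$. Since $T(k)\le1+\ln k$, the left side of \eqref{eq:test2} is $O((\ln\ln k)^2/\ln k)$. The right side is at least $(10/\ln k)^{1/4}$.
\item Suppose $j<k^{3/4}$ and $k-m\ge k^{7/8}$. Then $\Delta\le j/(k-m-j)=O(k^{-1/8})$. The right side of \eqref{eq:test1} is at least $\frac q4k^{-1/q}\ge1/\ln k$.
\item Suppose $k-m<k^{7/8}$. Then $T(m)\ge\frac18\ln k-1$, while $T(m)^{1/q}\le(1+\ln k)^{1/q}\to1$. So $T(m)^{1-1/q}\ge(\ln k)/10=k^{1/q}$ for large $k$. The right side of \eqref{eq:test1} is then at least $qj^{1/q}\ge1+\ln j\ge\Delta$.
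\end{itemize}
In each case one of the two tests holds once $k$ is large.
\end{proof}

\section{Conclusion}
Among efficient committee rules, utility maximization and distance to unanimity justify the same rules if the norm is left free. Once the norm is fixed and candidates are plentiful, the triangle inequality ties the value of a voter's first seats to the value of her last ones, and this limits what a minority can be promised. Normalizing ballots by their size is compatible with every exponent above $1$. Proportional representation needs an exponent of order $\ln k/\ln\ln k$.

Our lower bounds do not cover norms other than $\mathcal L^q$, or consensus notions that refer to the electorate as a whole, such as a division of the voters into $k$ equal constituencies. We also leave open whether efficiency can be dropped when the consensus is unanimity, and whether polynomially many candidates suffice for metrics that are not invariant under renaming.

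\end{document}
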